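\documentclass[a4paper]{amsart}
\usepackage{amsmath,amsthm,amssymb,mathrsfs,hyperref}
\usepackage{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Lg}{\mathscr L}
\newcommand{\eps}{\varepsilon}
\renewcommand{\d}{\,\mathrm{d}}
\renewcommand{\div}{\operatorname{div}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\jt}{\langle\theta\rangle}

\begin{document}

\title[Blow-up of SGD with machine learning noise]{Finite time blow-up of stochastic gradient descent with noise of machine learning type}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
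The loss of a neural network grows faster than quadratically in most directions and stays bounded in others. It is therefore unclear whether continuous time stochastic gradient descent (SGD), with isotropic noise whose variance is proportional to the loss, exists for all times.

We find the critical learning rate for finite time blow-up for deep linear networks and leaky ReLU networks. It is determined by the depth and by the co-dimension of the set of weights with zero output, and it does not shrink as a wide network is widened further. ReLU networks never blow up. A wide linear network converges almost surely from every initial condition below the critical rate and blows up almost surely above it. An arbitrarily small irreducible loss lowers its critical rate by a fixed amount.
\end{abstract}

\maketitle

\section{Introduction}

Fitting a network $h(\theta,\cdot)$ to $n$ data points by least squares amounts to minimizing
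\begin{equation}\label{eq loss}
f(\theta)=|F(\theta)-y|^2+\eps,\qquad F(\theta)=\big(h(\theta,x_1),\dots,h(\theta,x_n)\big)\in\R^k
\end{equation}
over $\theta\in\R^m$. The constant $\eps\ge0$ stands for a part of the loss which no choice of weights can remove. Since the variance of a mini-batch gradient scales with the loss, Wojtowytsch \cite{Wo} proposed to model SGD by the equation
\begin{equation}\label{eq sde}
\mathrm d\theta_t=-\nabla f(\theta_t)\d t+\sqrt{2\eta\sigma f(\theta_t)}\d B_t,\qquad \gamma:=\frac1{\eta\sigma}.
\end{equation}
Here $\eta$ is the learning rate and $\sigma$ is the noise level. The factor $2$ matches the Fokker--Planck equation of \cite{Wo}, which has the stationary solution $f^{-1-\gamma}$. Close to a non-degenerate manifold of zeros of co-dimension $k$, this density is integrable exactly if $\gamma<\frac k2-1$. At infinity, it is integrable if $f$ grows rapidly in all directions, and such growth is interpreted in \cite[Remark 2.5]{Wo} as keeping the process from escaping.

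The loss of a network looks quite different at infinity. With $L$ layers and a positively one-homogeneous activation, $F$ is homogeneous of degree $L$. So $f$ grows like $|\theta|^{2L}$ in some directions, while it is constant on the cone $\{F=0\}$. The noise in \eqref{eq sde} is then superlinear, and a question arises which precedes any discussion of the long time limit:
\begin{quote}
\emph{For which learning rates does \eqref{eq sde} have a solution for all times?}
\end{quote}

There is an obvious guess. Where $f$ is large, $|\theta_t|$ is approximately a time change of a Bessel process of dimension $m-2L\gamma$. Where $f\approx|\theta|^{2L}$, crossing the shell $R<|\theta|<2R$ takes time $R^{2-2L}$, which is summable over dyadic $R$. This predicts blow-up for $\eta\sigma>2L/(m-2)$, so that the admissible learning rates would shrink with the number of parameters.

The guess is wrong, because the process loses time in the thin valley around $\{F=0\}$. Suppose that this cone has co-dimension $c$ and that the valley has width $R^{1-L}$. Inside the shell, the valley has mass $R^{m-Lc}$ with respect to the stationary density, while the shell has conductance $R^{m-2-2L\gamma}$ if $2\gamma<c$. The crossing time should be the quotient $R^{2+2L\gamma-Lc}$, from which $m$ has cancelled. This heuristic predicts blow-up precisely if
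\begin{equation}\label{eq threshold}
\frac1{\eta\sigma}<\frac c2-\frac1L .
\end{equation}
We prove that \eqref{eq threshold} is necessary for blow-up in all homogeneous, piecewise polynomial models. If $\inf f>0$, the same inequality is sufficient when $c/2$ is replaced by the real log canonical threshold of $|F|^2$. The two numbers agree for the networks below, and we obtain the following picture.
\begin{enumerate}
\item A ReLU network with biases in the first layer does not blow up at any learning rate.
\item With leaky ReLU activation and scalar output, $c$ is the smaller of the rank of the input data and the least hidden width. For generic labels and $n\ge c+2$, blow-up has probability one if \eqref{eq threshold} holds and probability zero otherwise.
\item For a wide linear network with generic labels and $\eps=0$, SGD converges almost surely to a global minimizer if $\gamma>\frac k2-1$. In the whole range $\gamma<\frac k2-1$, where the stationary density is locally integrable, it blows up almost surely. For any $\eps>0$, the threshold for blow-up is $\frac k2-\frac1L$ instead.
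\end{enumerate}

After a review of related work, we state the results in Section \ref{section main} and list what remains open in Section \ref{section conclusion}. The appendices contain the proofs.

\subsection{Context}

The closest earlier work is \cite{Wo}, which studies stationary densities of \eqref{eq sde}, their concentration at flat minima, and convergence to them for objective functions of essentially quadratic growth. Mori et al.\ \cite{MZLU} reduce loss-proportional noise to Langevin dynamics for $\log f$ by a time change and derive power law escape rates from local minima. Diffusion models with state-dependent covariance are analyzed in \cite{SP} for least squares, in \cite{ZLU} for diagonal linear networks and in \cite{BBI} by PDE methods. The results of \cite{FGJ,LWA} describe SGD in the basin of a manifold of minimizers, and large but finite loss spikes are studied in \cite{GH}. We are not aware of an earlier determination of the blow-up threshold of \eqref{eq sde} for a network loss, or of a proof of almost sure convergence up to it.

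The classical criteria for non-explosion do not reach \eqref{eq threshold}. Khasminskii's test \cite{Kh} with a power of $|\theta|$ only applies for $\eta\sigma<2L/(m-2)$. The volume growth criterion \cite{Gr} requires the intrinsic metric $f^{-1}|\mathrm d\theta|^2$ to be complete, which fails as soon as $L\ge2$. We do use the classical link between explosion and bounded solutions of an elliptic equation \cite{Gr}, as well as Moser's logarithmic test function \cite{Mo}. The weight $f^{-\gamma}$ need not be doubling, so a scale invariant Harnack inequality is not available in the valley. We replace it by a weighted inequality derived from resolution of singularities.

Resolution of singularities entered learning theory through Watanabe's work \cite{Wa}, where the real log canonical threshold is called the learning coefficient. For linear networks it was computed in \cite{AW,Ao} and identified with half a co-dimension in \cite{LR}. Larsson \cite{La} recently combined resolution with Dirichlet forms to derive a candidate limit for Langevin dynamics on a singular zero set. There the noise is homogeneous, and the process does not explode.

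\subsection{Notation and conventions}

We write $\jt=(1+|\theta|^2)^{1/2}$, $N=\{f=0\}$ and $\Omega=\{f>0\}$. On $\Omega$ we set
\[
w=f^{-\gamma},\qquad \mathrm d\mu=f^{-1-\gamma}\d\theta .
\]
Unless indicated otherwise, integrals are taken over $\Omega$ with respect to Lebesgue measure. Matrices carry the Frobenius norm. The constant $C$ may change from line to line, and $a\asymp b$ means $C^{-1}a\le b\le Ca$.

\section{Global existence and blow-up for homogeneous networks}\label{section main}

\subsection{Homogeneous models}

Let $m\ge 2$ and $L\ge2$ be integers, and let $f$ be given by \eqref{eq loss}. We assume the following.
\begin{enumerate}
\item $F:\R^m\to\R^k$ is continuous and $F(t\theta)=t^LF(\theta)$ for $t>0$.
\item There is a homogeneous polynomial $P\not\equiv0$ such that $F$ agrees with a polynomial map $F_D$ on each of the finitely many components $D$ of $\{P\ne0\}$.
\item $F$ vanishes at some point other than the origin, but not everywhere.
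\end{enumerate}
Then $F$ is locally Lipschitz and $|DF|\le C|\theta|^{L-1}$ almost everywhere. For $\theta_0\in\Omega$, equation \eqref{eq sde} has a unique weak solution, which stays in $\Omega$, up to the \emph{blow-up time}
\[
\zeta=\lim_{R\to\infty}\inf\{t\ge0:|\theta_t|\ge R\},
\]
see Appendix \ref{appendix process}. All results hold for every $\theta_0\in\Omega$. They involve the two numbers
\[
c=m-\dim F^{-1}(0),\qquad \lambda=\sup\Big\{\beta\ge0:\int_{|\theta|<1}|F|^{-2\beta}\d\theta<\infty\Big\},
\]
neither of which depends on the labels. As $F$ is locally Lipschitz, we have $\lambda\le c/2$.

A \emph{regular zero} is a point at which $F=0$, $P\neq0$ and $DF$ has rank $k$. Its existence expresses overparametrization: it implies that every $y$ can be interpolated. We call $y$ \emph{generic} if it lies outside a Lebesgue null set which depends only on $F$ and is specified in Lemma \ref{lemma generic}.

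\subsection{Global existence}

Blow-up can be prevented in two ways. The process may be slowed down by the valley, or it may be caught by the minimizers inside the valley.

\begin{theorem}\label{theorem existence}
We have $\zeta=\infty$ almost surely in each of the following cases.
\begin{enumerate}
\item $\gamma\ge\frac c2-\frac1L$.
\item $\gamma>\frac k2-1$, $\eps=0$ and $F$ has a regular zero.
\end{enumerate}
\end{theorem}

There is no condition on $y$. The first case requires no non-degeneracy of $F$ along its zero set.

\subsection{Blow-up}

\begin{theorem}\label{theorem blowup}
Let $\gamma<\lambda-\frac1L$. We have $\zeta<\infty$ almost surely in each of the following cases.
\begin{enumerate}
\item $\inf f>0$.
\item $\gamma<\frac k2-1$, $\eps=0$ and $y$ is generic.
\end{enumerate}
\end{theorem}

Both theorems are proved in Appendix \ref{appendix main}. Together, they determine the threshold whenever $\lambda=c/2$.

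\begin{corollary}\label{corollary sharp}
Assume that $\lambda=c/2$.
\begin{enumerate}
\item If $\inf f>0$, then $\P(\zeta<\infty)$ is one for $\gamma<\frac c2-\frac1L$ and zero otherwise.
\item If $\eps=0$, $y$ is generic and $F$ has a regular zero, then $\P(\zeta<\infty)$ is one for $\gamma<\gamma^*$ and zero for $\gamma>\gamma^*$, where $\gamma^*=\min\{\frac c2-\frac1L,\frac k2-1\}$.
\end{enumerate}
\end{corollary}

\begin{example}\label{example source}
An integrable stationary density does not rule out blow-up. In \cite[Example 2.6]{Wo}, it is shown that $f^{-1-\gamma}$ is integrable for $0<\gamma<1/2$ if
\[
f(\theta)=r^2(1+r^2)(1+\theta_4^2),\qquad r^2=\theta_1^2+\theta_2^2+\theta_3^2 .
\]
For $\gamma<1/3$, the solution of \eqref{eq sde} nevertheless blows up almost surely, as we check at the end of Appendix \ref{appendix main}. In this range, the density solves the stationary equation but is not preserved by the process.
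\end{example}

\subsection{ReLU and leaky ReLU networks}

Let $W_\ell\in\R^{d_\ell\times d_{\ell-1}}$ with $d_L=1$, and consider
\[
h(\theta,x)=W_L\,\phi\big(W_{L-1}\cdots\phi(W_1x)\cdots\big),\qquad\phi(z)=\max\{z,az\},\quad 0\le a\le1 .
\]
Here $k=n$. We assume that the columns of $X=(x_1,\dots,x_n)$ lie in an open half-space bounded by a hyperplane through the origin. This is automatic if a constant coordinate is appended to the data to give the first layer a bias.

\begin{theorem}\label{theorem relu}
\begin{enumerate}
\item If $a=0$, then $\zeta=\infty$ almost surely for all labels and all learning rates.
\item Let $a>0$ and $\rho=\min\{\operatorname{rank}X,d_1,\dots,d_{L-1}\}$. Then $c=2\lambda=\rho$. If $\inf f>0$, or if $y$ is generic and $n\ge\rho+2$, then
\[
\P(\zeta<\infty)=\begin{cases}1&\text{if }\gamma<\frac\rho2-\frac1L,\\[2pt] 0&\text{if }\gamma\ge\frac\rho2-\frac1L.\end{cases}
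\]
\end{enumerate}
\end{theorem}

Thus the critical learning rate of a wide leaky ReLU network is set by the dimension of the inputs and the depth. It is the same for all slopes $a>0$, while at $a=0$ an open cone of dead networks prevents blow-up altogether.

\subsection{Deep linear networks}

Now let $F(\theta)=W_L\cdots W_1X$ with arbitrary output dimension $d_L$. After an orthogonal change of variables in sample space, we may assume that $X\in\R^{d_0\times n}$ has rank $n$, with the residual of linear regression absorbed into $\eps$. Then $k=nd_L$.

\begin{theorem}\label{theorem linear}
Assume that $d_1,\dots,d_{L-1}\ge n+d_L$. Then $c=2\lambda=k$, and the following hold almost surely.
\begin{enumerate}
\item Let $\eps=0$ and let $y$ be generic. If $\gamma>\frac k2-1$, then $\zeta=\infty$ and $\theta_t$ converges to a point of $N$. If $\gamma<\frac k2-1$, then $\zeta<\infty$.
\item Let $\eps>0$. Then $\zeta<\infty$ if $\gamma<\frac k2-\frac1L$, and $\zeta=\infty$ otherwise.
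\end{enumerate}
\end{theorem}

Theorems \ref{theorem relu} and \ref{theorem linear} are proved in Appendix \ref{appendix networks}.

\begin{remark}
For $k\ge3$, consider the learning rates
\[
\frac{2}{k-2/L}<\eta\sigma<\frac2{k-2}.
\]
With $\eps=0$, almost every trajectory converges to an interpolant. With any $\eps>0$, almost every trajectory blows up. The window widens with the depth.
\end{remark}

\begin{remark}
Corollary \ref{corollary sharp} also gives the threshold for narrow linear networks. Stratifying by the ranks $r_\ell$ of $W_\ell\cdots W_1X$ yields
\[
c=\min\Big\{\sum_{\ell=1}^L(r_{\ell-1}-r_\ell)(d_\ell-r_\ell)\ :\ n=r_0\ge r_1\ge\dots\ge r_L=0,\ r_\ell\le d_\ell\Big\}.
\]
For all widths, the real log canonical threshold of $|W_L\cdots W_1|^2$ is half the co-dimension of its zero set \cite{LR}, see also \cite{Ao}. A linear change of variables in $W_1$ then gives $\lambda=c/2$. If all hidden widths are at least $\min\{n,d_L\}$, there is a regular zero with $W_L=0$ or $W_1=0$. Otherwise $\inf f>0$ for every $y$ of full rank. For the factorization of a $d\times d$ matrix into two square factors, we have $k=d^2$ and $c=\lceil 3d^2/4\rceil$.
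\end{remark}

\section{Conclusion}\label{section conclusion}

For homogeneous networks, the behavior of \eqref{eq sde} at infinity is governed by the set of weights with zero output. We have shown the following.
\begin{enumerate}
\item There is no blow-up if $\frac1{\eta\sigma}\ge\frac c2-\frac1L$, however many parameters the model has.
\item If $\inf f>0$, this bound is sharp for linear networks and for the leaky ReLU networks above.
\item For wide linear networks with generic labels, the regime of almost sure convergence borders directly on the regime of almost sure blow-up.
\end{enumerate}

Some cases are left open. If $\lambda<c/2$, there is a gap between Theorems \ref{theorem existence} and \ref{theorem blowup}. In the interpolating case, we do not decide the single value $\gamma=\frac k2-1$ when it lies below $\frac c2-\frac1L$. For narrow linear networks, we locate the threshold for blow-up but do not prove almost sure convergence.

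Finally, our results concern the isotropic diffusion model, not the discrete algorithm. The proofs use reversibility, which in general fails for the low rank covariance of mini-batch noise. It would be interesting to know which quantity replaces $c$ in that setting.

\appendix

\section{Reduction to an elliptic problem}\label{appendix process}

After multiplying time by a constant, the generator of \eqref{eq sde} is
\[
\Lg u=f\Delta u-\gamma\nabla f\cdot\nabla u=f^{1+\gamma}\div(w\nabla u).
\]
On compact subsets of $\Omega$, it is uniformly elliptic, with a Lipschitz principal coefficient and bounded drift. We use the following standard consequences, see \cite{SV,Kr} and \cite[Chapters 8 and 9]{GT}. Throughout the appendices, $\iota\in\{0,1\}$.
\begin{itemize}
\item There is a unique weak solution until the process has left every compact subset of $\Omega$. It is strong Markov and spends no time in Lebesgue null sets.
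\item The resolvent of the process killed outside a smooth domain $U\Subset\Omega$ solves the Dirichlet problem, so it is symmetric in $L^2(\mu)$. By exhaustion, the semigroup $T_t$ of the process killed at its lifetime is $\mu$-symmetric.
\item If a bounded Borel function satisfies $u(\theta)=\E_\theta[e^{-\iota\tau}u(\theta_\tau)]$ for the exit times $\tau$ of all balls $B\Subset\Omega$, then $u\in W^{2,p}_{loc}(\Omega)$ for all $p<\infty$ and $\Lg u=\iota u$. In particular, $u\in C^1(\Omega)$.
\end{itemize}

Suppose that $N\ne\emptyset$. On bounded sets, we have $|\nabla f|+\sqrt f\le C\dist(\cdot,N)$. Call a displacement by half the current distance to $N$ a \emph{step}. For every $R$ there is $t_R>0$ such that a step which starts in $B_R$ lasts at least $t_R$ with probability at least $1/2$. By the strong Markov property, infinitely many steps in $B_R$ take infinite time. So $N$ is not reached, and the lifetime is $\zeta$. The number of steps needed to leave $B_1(\theta^*)$ tends to infinity as the starting point approaches $\theta^*\in N$. Hence also
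\begin{equation}\label{eq boundary value}
\E_\theta\big[e^{-\zeta}\big]\to0\qquad\text{as }\theta\to\theta^*\in N .
\end{equation}

Each of our theorems says that one of the functions
\[
u_1=\E_\theta\big[e^{-\zeta}\big],\qquad u_2=\P_\theta(\zeta=\infty),\qquad u_3=\P_\theta(\theta_t\text{ does not converge to a point of }N)
\]
vanishes on $\Omega$. They solve $\Lg u_1=u_1$ and $\Lg u_2=\Lg u_3=0$, and each of them satisfies
\begin{equation}\label{eq zero one}
u\equiv0\qquad\text{or}\qquad\sup u=1 .
\end{equation}
Indeed, let $\tau_i\uparrow\zeta$ be the exit times from an exhaustion of $\Omega$ by relatively compact open sets. They are almost surely finite. We have $u_1\le(\sup u_1)\,\E_\theta[e^{-\tau_i}]\to(\sup u_1)\,u_1$. For $u_2$ and $u_3$, the martingale $u(\theta_{\tau_i})$ converges to the indicator function of the event in question.

\section{Weighted inequalities in the valley}\label{appendix inequalities}

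In this appendix, a \emph{test function} is a Lipschitz function with compact support in $\Omega$. We set
\[
\|v\|_\iota^2=\int\Big(|\nabla v|^2+\frac{v^2}{\jt^2}\Big)w+\iota\int v^2\d\mu,\qquad G_\delta=\{f\ge\delta\jt^{2L}\},\qquad S=\{\tfrac12<|x|<2\}.
\]
We need a Hardy inequality at $N$, and an inequality which says that the valley $\Omega\setminus G_\delta$ is thin.
\begin{itemize}
\item[(H$_\iota$)] There is $C$ such that $\int v^2\jt^{-2}\d\mu\le C\|v\|_\iota^2$ for all test functions.
\item[(T$_\iota$)] For every $\kappa>0$ there is $\delta>0$ such that $\int_{\Omega\setminus G_\delta}v^2\jt^{-2}w\le\kappa\|v\|_\iota^2$ for all test functions.
\end{itemize}
Clearly (H$_1$) always holds, and (H$_0$) holds if $\inf f>0$. We use Hironaka's theorem in the following form, see \cite{At} and \cite[Theorems 2.3 and 2.8]{Wa}. A \emph{unit} is a nowhere vanishing analytic function.

\begin{theorem}[Resolution of singularities]\label{theorem resolution}
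Let $M$ be a connected real-analytic manifold of dimension $m$, let $M_0\subset M$ be compact, and let $Q\not\equiv0$ be a finite product of analytic functions on $M$. There are finitely many analytic maps $\pi$ from neighbourhoods of $[-1,1]^m$ into $M$ with the following properties. The sets $\pi([-1,1]^m)$ cover $M_0$. Each $\pi$ is injective on $\{Q\circ\pi\ne0\}$. The Jacobian determinant of $\pi$ and the pull-back of each factor of $Q$ are monomials times units.
\end{theorem}

\begin{lemma}\label{lemma generic}
Let $\eps=0$. For all $y$ outside a null set which depends only on $F$, the following hold.
\begin{enumerate}
\item $y$ is a regular value of every $F_D:\R^m\to\R^k$.
\item If $\gamma\ne\frac k2-1$, then {\rm(H$_0$)} holds.
\item If $\gamma<\frac k2-1$ and $b\in\R$, then $\int_{\{f<1\}}\jt^{-b}\d\mu\le C\int_{\{f<1\}}\jt^{-b}\d\theta$.
\end{enumerate}
\end{lemma}

\begin{proof}
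The first claim is Sard's theorem. For the others, we construct coordinates near $N$ which are uniform at infinity.

{\bf Step 1.} Identify $\R^m$ with the hemisphere $\{(x,t)\in \mathbb S^m:t>0\}$ through $\theta=x/t$. Then $t=\jt^{-1}$, and $\mathrm d\theta$ is $t^{-m-1}$ times the surface measure. Fix a component $D$ and apply Theorem \ref{theorem resolution} on $M=M_0=\mathbb S^m$ to
\[
Q=t\cdot P(x)\cdot\big(|F_D(x)|^2+t^{2L}\big).
\]
In a chart with coordinates $s$, the last factor is a unit times a monomial $s^{2a}$. An analytic function bounded by $C|s^a|$ is divisible by $s^a$. Hence $(F_D(x),t^L)=s^a(g,g_0)$ for an analytic map $(g,g_0)$ without zeros. So $F_D(\theta)$ extends to the map $\Phi=g/g_0$, which is analytic where $g_0\neq0$ and tends to infinity where $g_0=0$.

We discard the critical values of the restrictions of $\Phi$ to all coordinate subspaces, for all charts and all $D$. By Sard's theorem, they form a null set.

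{\bf Step 2.} Let $p\in[-1,1]^m$ satisfy $\Phi(p)=y$, and let $I=\{i:p_i=0\}$. By the choice of $y$, the functions $(s_i)_{i\in I}$ and $z=\Phi-y$ have independent differentials at $p$. Complete them to coordinates $(s',z)$ on the product of a small box and a ball $\{|z|<r\}$ with $r<1$, where $s'$ includes $(s_i)_{i\in I}$.

There $t$, $P$ and the Jacobian are units times monomials in $(s_i)_{i\in I}$. This has three consequences.
\begin{itemize}
\item Whether $(s',z)$ corresponds to a point $\theta\in D$ depends only on $s'$. If it does, then $f=|z|^2$.
\item Both $\jt$ and the density of $\mathrm d\theta$ are comparable to functions of $s'$ alone.
\item $|\partial_zt|\le Ct$, and therefore $|\partial_z\theta|\le C\jt$.
\end{itemize}
By compactness, the images of finitely many such neighbourhoods cover $D\cap\{f<\tau\}$ for some $\tau>0$. On $\{f\ge\tau\}$, both remaining claims are trivial.

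{\bf Step 3.} Let $2\gamma\ne k-2$ and let $v$ vanish near $z=0$. Hardy's inequality along rays, combined with a cut-off near $|z|=r$, gives
\[
\int_{|z|<r}v^2|z|^{-2-2\gamma}\d z\le C\int_{|z|<r}\big(|\nabla_zv|^2+v^2\big)|z|^{-2\gamma}\d z .
\]
We multiply by the function of $s'$ which is comparable to the density of $\jt^{-2}\d\theta$ and integrate in $s'$. As $|\nabla_zv|\le C\jt|\nabla_\theta v|$, this proves (2). In the same way, (3) follows from the integrability of $|z|^{-2-2\gamma}$.
\end{proof}

The next lemma is the main estimate. It is uniform in the regularization parameter $t$.

\begin{lemma}\label{lemma shell}
Let $S_0=\{1\le|x|\le\frac32\}$ and $w_t=(|F|^2+t^2)^{-\gamma}$. There is $K$ such that for every $\kappa>0$ there is $\delta>0$ with
\[
\int_{S_0\cap\{|F|<\delta\}}v^2w_t\le\kappa\int_S\big(|\nabla v|^2+v^2\big)w_t+K|\log t|\int_{S\cap\{|F|\le Kt\}}v^2w_t
\]
for all $t\in(0,\frac12)$ and all Lipschitz functions $v$ on $S$. If $\gamma<\lambda$, the last term can be omitted.
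\end{lemma}

\begin{proof}
We treat each component $D$ separately. If $F_D\equiv0$, then $\lambda=0$ and the contribution of $D$ is bounded by the last term. Otherwise, apply Theorem \ref{theorem resolution} to $Q=P\cdot|F_D|^2$ with $M=S$ and $M_0=S_0$.

Every open orthant of a cube is mapped injectively into a single component of $\{P\ne0\}$. The images of those which are mapped into $D$ cover $S_0\cap D$ up to a null set. So it suffices to prove the inequality on one such orthant, say $(0,1)^m$. There
\[
|F\circ\pi|\asymp s^a,\qquad|\det D\pi|\asymp s^b,\qquad|\nabla(v\circ\pi)|\le C|\nabla v|\circ\pi
\]
for multi-indices $a,b$. Fix $r\in(0,\frac12)$. If $\delta$ is small, then $|F\circ\pi|<\delta$ implies that $s_i<r$ for some $i$ with $a_i>0$.

Fix such an $i$, freeze the other variables and write $s$ for $s_i$. Define $s_*\ge t$ by $s_*^{a_i}\prod_{l\ne i}s_l^{a_l}=t$. Up to a factor which does not depend on $s$, the pull-back of $w_t\d x$ has a density comparable to
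\[
\omega(s)=s^{b_i}\max\{s,s_*\}^{-2\gamma a_i}.
\]
Set $e=b_i-2\gamma a_i$. If $\gamma<\lambda$, then $|F|^{-2\gamma}$ is integrable on $S$ and hence $e>-1$.

{\bf Case $e>-1$.} The function $s^{-e}\omega(s)$ is non-decreasing, so $\omega(s)\le s^{\min\{e,0\}}\omega(\tilde s)$ for $s\le \tilde s\le1$. For $s<\frac12$ we have $v(s)^2\le C\int_s^1(v^2+v'^2)$. Therefore
\[
\int_0^rv^2\omega\le C\,r^{1+\min\{e,0\}}\int_0^1(v^2+v'^2)\,\omega .
\]

{\bf Case $e\le-1$.} The range $s\le s_*$ lies in $\{|F|\le Kt\}$ and is covered by the last term. For $s_*<s<r$, we use
\[
v(s)^2\le\frac4{s_*}\int_{s_*/2}^{s_*}v^2+2r\int_{s_*/2}^sv'^2 .
\]
Here $\omega(s)=s^e\le C\omega(\tilde s)$ for $s_*/2\le\tilde s\le s$, and $\int_{s_*}^1s^e\d s\le s_*^{e+1}|\log t|$. Therefore
\[
\int_{s_*}^rv^2\omega\le C|\log t|\int_{s_*/2}^{s_*}v^2\omega+Cr^2\int_0^1v'^2\omega .
\]

In both cases, $C$ is independent of $r$, $t$ and the frozen variables. We integrate over the frozen variables, sum over $i$ and choose $r$ small.
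\end{proof}

\begin{corollary}\label{corollary thin}
Property {\rm(T$_1$)} always holds. If $\gamma<\lambda$ and {\rm(H$_0$)} holds, then so does {\rm(T$_0$)}.
\end{corollary}

\begin{proof}
In both cases (H$_\iota$) holds, so
\[
\int_{\{f<\tau\}}v^2\jt^{-2}w\le\tau\int v^2\jt^{-2}\d\mu\le\frac\kappa2\|v\|_\iota^2
\]
for a small $\tau>0$, which we fix. Let $\bar w=(1+|F|^2)^{-\gamma}$. Then $\bar w\le Cw$ everywhere, and $1+|F|^2\le C_\tau f$ on $\{f\ge\tau\}$.

Apply Lemma \ref{lemma shell} with a parameter $\kappa'$ to $v(R\,\cdot)$ and $t=R^{-L}$. Scale back, divide by $R^2$ and sum over $R=(3/2)^jR_0$ for $j\ge0$. On $\{|F|\le K\}$ we have $\bar w\le Cf^{-1-\gamma}$. Hence for some $\delta'>0$
\[
\int_{\{|\theta|\ge R_0,\ |F|<\delta'|\theta|^L\}}v^2\jt^{-2}\bar w\le C\kappa'\|v\|_0^2+\iota\,C\,\frac{\log R_0}{R_0^2}\int v^2\d\mu .
\]
Choose $\kappa'$ small and $R_0$ large, depending on $\kappa$ and $\tau$. For small $\delta$, the set $\{f\ge\tau\}\setminus G_\delta$ is contained in the domain of integration on the left. Since $w\le C_\tau^\gamma\bar w$ on this set, the claim follows.
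\end{proof}

\section{Proofs of Theorems \ref{theorem existence} and \ref{theorem blowup}: The threshold for blow-up}\label{appendix main}

Let $u\ge0$ solve $\Lg u=\iota u$, let $v=(u-a)_+$ for some $a\ge0$, and let $\chi$ be a test function. Testing the equation with $v\chi^2$ gives the Caccioppoli inequality
\begin{equation}\label{eq caccioppoli}
\int|\nabla(v\chi)|^2w+\iota\int(v\chi)^2\d\mu\le\int v^2|\nabla\chi|^2w .
\end{equation}
We first show that a solution must approach its supremum outside the valley.

\begin{lemma}\label{lemma blowdown}
Assume {\rm(T$_\iota$)}. Let $u:\Omega\to[0,1)$ solve $\Lg u=\iota u$ with $\sup u=1$, and assume that $\int_{B_R}u^2\d\mu$ is finite and grows at most polynomially in $R$. Then there are $R_j\to\infty$ and a ball $B\subset S$ such that $u(R_j\,\cdot)\to1$ uniformly on $B$. Moreover, with
\[
t_j=R_j^{-L},\qquad f_j=|F-t_jy|^2+t_j^2\eps,\qquad\psi_j=-\log\big(1-u(R_j\,\cdot)\big),
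\]
we have
\begin{equation}\label{eq energy}
\sup_j\int_{S\cap\{f_j>0\}}\Big(|\nabla\psi_j|^2f_j^{-\gamma}+\iota\,t_j^{2-2/L}\,\psi_j^2f_j^{-1-\gamma}\Big)<\infty .
\end{equation}
\end{lemma}

\begin{proof}
{\bf Step 1.} Choose $K$ so large that $2K>|m-2-2L\gamma|$ and $\int u^2\jt^{2L-2-2K}\d\mu<\infty$. For $R\ge1$ and $v=(u-a)_+$, set
\[
\chi=\min\Big\{\frac{\jt}R,\frac R{\jt}\Big\}^K,\qquad J(E)=\int_Ev^2\chi^2\jt^{-2}w .
\]
Then $|\nabla\chi|\le K\chi/\jt$, and $J(\Omega)<\infty$ because $f\le C\jt^{2L}$.

We approximate $\chi$ by the test functions $\chi\xi_i$, where $\xi_i=\varphi(if)\,\varphi(i/|\theta|)$ and $\varphi(s)=\min\{(s-1)_+,1\}$. Since $|\nabla f|\le C\jt^{L-1}\sqrt f$, we have $|\nabla\xi_i|^2\le C\jt^{2L-2}/f$. Near any point of $\Omega$, eventually $\xi_i=1$. So $\int u^2\chi^2|\nabla\xi_i|^2w\to0$ by dominated convergence.

Let $G=G_\delta$ be given by (T$_\iota$) for $\kappa=(2K^2+2)^{-1}$. Apply (T$_\iota$) and \eqref{eq caccioppoli} to $v\chi\xi_i$ and let $i\to\infty$. We obtain $J(\Omega\setminus G)\le\kappa(K^2+1)J(\Omega)$, that is,
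\begin{equation}\label{eq bulk}
J(\Omega)\le2J(G).
\end{equation}

{\bf Step 2.} If $u\le a<1$ on $G$, then \eqref{eq bulk} gives $u\le a$ everywhere, which is false. So there are $\theta_j\in G$ with $u(\theta_j)\to1$. As $G$ is closed in $\R^m$ and $u<1$, we have $R_j:=|\theta_j|\to\infty$. Along a subsequence, $\theta_j/R_j\to x_0$ with $|F(x_0)|^2\ge\delta$.

The functions $U_j=u(R_j\,\cdot)$ solve
\[
\Delta U_j-\gamma\nabla\log f_j\cdot\nabla U_j=\iota R_j^{2-2L}\,U_j/f_j .
\]
Near $x_0$, the coefficients are uniformly bounded and the right hand side tends to zero. By interior $W^{2,p}$-estimates, a subsequence converges in $C^1$ on a ball $B$ around $x_0$. The limit solves $\div(|F|^{-2\gamma}\nabla U)=0$ and attains its maximum $1$ at $x_0$. By the strong maximum principle, it equals $1$ on $B$.

{\bf Step 3.} Let $\psi=-\log(1-u)$ and note that $\psi^2\le4\sinh^2(\psi/2)=u^2/(1-u)$. Test the equation with $(\chi\xi_i)^2u/(1-u)$, apply Young's inequality and let $i\to\infty$. This gives
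\[
\frac12\int\chi^2|\nabla\psi|^2w+\iota\int\chi^2\psi^2\d\mu\le2\int u^2|\nabla\chi|^2w .
\]
By \eqref{eq bulk} with $a=0$, the right hand side is at most
\[
4K^2J(G)\le C\int\chi^2\jt^{-2-2L\gamma}\d\theta\le CR^{m-2-2L\gamma}.
\]
Since $\chi\ge C^{-1}$ on $RS$, the substitution $\theta=R_jx$ yields \eqref{eq energy}.
\end{proof}

\begin{lemma}\label{lemma liouville}
Assume {\rm(H$_\iota$)} and {\rm(T$_\iota$)}. Let $u:\Omega\to[0,1)$ solve $\Lg u=\iota u$ and tend to zero at every point of $N$. Then $\sup u<1$ in each of the following cases.
\begin{enumerate}
\item $\iota=1$ and $\gamma\ge\frac c2-\frac1L$.
\item $\gamma>\frac k2-1$, $\eps=0$ and $F$ has a regular zero.
\end{enumerate}
\end{lemma}

\begin{proof}
{\bf Step 1.} We check the growth condition of Lemma \ref{lemma blowdown}. Let $a>0$, $v=(u-a)_+$ and $\xi=(1-\frac{|\theta|}{2R})_+$ with $R\ge1$. Then $v\xi^{1+\gamma}$ is a test function. By (H$_\iota$), \eqref{eq caccioppoli} and H\"older's inequality,
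\[
I:=\int v^2\Big(\frac{\xi^2}f\Big)^{1+\gamma}\le CR^2\int v^2\Big(\frac{\xi^2}f\Big)^{\gamma}\le CR^2\,I^{\frac\gamma{1+\gamma}}R^{\frac m{1+\gamma}} .
\]
As $I$ is finite, $I\le CR^{m+2+2\gamma}$. Letting $a\to0$ gives $\int_{B_R}u^2\d\mu\le CR^{m+2+2\gamma}$.

{\bf Step 2.} Suppose that $\sup u=1$, and take $\psi_j$ from Lemma \ref{lemma blowdown}. Extend it continuously by zero to $\{f_j=0\}$. The functions $(\psi_j-a)_+$ are Lipschitz on $S$ for $a>0$, and $f_j\le C$ on $S$. So $\psi_j\in H^1(S)$, and \eqref{eq energy} bounds $\nabla\psi_j$ in the unweighted space $L^2(S)$.

By Poincar\'e's inequality, $\psi_j$ stays at bounded $L^2(S)$-distance from its mean. The mean tends to infinity, since $\psi_j\to\infty$ uniformly on $B$. To reach a contradiction, it therefore suffices to find sets $E_j\subset S$ with
\begin{equation}\label{eq goal}
\inf_j|E_j|>0\qquad\text{and}\qquad\sup_j\int_{E_j}\psi_j^2<\infty .
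\end{equation}

{\bf Step 3: The first case.} If $c=0$, let $E_j$ be a fixed ball in $S$ on which $F=0$. There $f_j\le Ct_j^2$, and the second term in \eqref{eq energy} gives \eqref{eq goal}.

Let $c\ge1$. The semi-algebraic cone $F^{-1}(0)$ contains a smooth submanifold of $S$ of co-dimension $c$. Choose bi-Lipschitz coordinates $(x',x'')$ on a subset of $S$, ranging over the product of the unit balls of $\R^{m-c}$ and $\R^c$, such that $F=0$ on $\{x''=0\}$. With $r=|x''|$, we have $f_j\le C(r+t_j)^2$. By assumption $c-2\gamma\le2/L\le1$, so
\begin{align*}
f_j^{-\gamma}r^{c-1}&\ge C^{-1}r^{c-1-2\gamma}\ge C^{-1}&&\text{for }t_j<r<1,\\
t_j^{2-2/L}f_j^{-1-\gamma}r^{c-1}&\ge C^{-1}t_j^{c-2\gamma-2/L}\,t_j^{-1}\ge C^{-1}t_j^{-1}&&\text{for }t_j<r<2t_j .
\end{align*}
On almost every ray $x''=r\nu$, we have for large $j$
\[
\sup_{1/2<r<1}\psi_j^2\le\frac2{t_j}\int_{t_j}^{2t_j}\psi_j^2\d r+2\int_{t_j}^1|\partial_r\psi_j|^2\d r .
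\]
After integration in $x'$ and $\nu$, the right hand side is bounded by \eqref{eq energy}. Thus \eqref{eq goal} holds for $E_j=\{\frac12<r<1\}$.

{\bf Step 4: The second case.} By homogeneity, there is a regular zero in $S$. Near it, we use coordinates $(x',F(x))$ and write $F(x)=t_jy+r\nu$ with $|\nu|=1$. For a fixed small $r_0$ and all large $j$, these coordinates are defined for $r<r_0$. We have $f_j=r^2$, and $\psi_j=0$ at $r=0$. On every ray,
\[
\sup_{r<r_0}\psi_j^2\le\Big(\int_0^{r_0}r^{2\gamma+1-k}\d r\Big)\Big(\int_0^{r_0}|\partial_r\psi_j|^2\,r^{-2\gamma}r^{k-1}\d r\Big).
\]
The first factor is finite since $\gamma>\frac k2-1$. The integral of the second in $x'$ and $\nu$ is bounded by \eqref{eq energy}. Thus \eqref{eq goal} holds for $E_j=\{r<r_0\}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theorem existence}]
We have $u_1<1$ since $\zeta>0$. By \eqref{eq boundary value} and Corollary \ref{corollary thin}, Lemma \ref{lemma liouville} applies to $u_1$ with $\iota=1$. By \eqref{eq zero one}, $u_1\equiv0$.
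\end{proof}

\begin{proof}[Proof of Theorem \ref{theorem blowup}]
{\bf Step 1.} Choose $\beta$ with $\gamma+\frac1L<\beta<\min\{\lambda,1+\gamma\}$. By homogeneity,
\[
\int_{B_R}(1+|F|^2)^{-1-\gamma}\le\int_{B_R}|F|^{-2\beta}=CR^{m-2L\beta},
\]
and $m-2L\beta>0$ since the integral converges at the origin. Choose $b$ with
\[
m-2L\beta<b<m-2-2L\gamma
\]
and set $V=\jt^{-b}$. Summing over dyadic shells, we see that $V(1+|F|^2)^{-1-\gamma}$ is integrable.

It follows that $\int V\d\mu<\infty$. In the first case, this is because $f\asymp1+|F|^2$. In the second case, we use the same comparison on $\{f\ge1\}$ and Lemma \ref{lemma generic}(3) on $\{f<1\}$, where $F$ is bounded.

{\bf Step 2.} A direct computation gives
\begin{equation}\label{eq lyapunov}
\Lg V\le b\,V\jt^{-2}\big((b+2-m)f+\gamma\,\theta\cdot\nabla f\big).
\end{equation}
By Euler's identity, $\theta\cdot\nabla f=2L\,F\cdot(F-y)\le2L(f+|y|\sqrt f)$ almost everywhere. Since $b+2-m+2L\gamma<0$, there are $C_0,C_1>0$ such that
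\[
\Lg V\le C_0V-g,\qquad g:=C_1^{-1}fV\jt^{-2}.
\]
By It\^o's formula and localization, $\int_0^\infty e^{-C_0t}\,T_tg\d t\le V$. We integrate this against $u_2\d\mu$. The semigroup is symmetric, and $T_tu_2=u_2$ by the Markov property. Therefore
\[
\frac1{C_0}\int g\,u_2\d\mu\le\int V\d\mu<\infty .
\]
As $f\le C\jt^{2L}$ and $2+b+2L\gamma<m$, this implies
\begin{equation}\label{eq survival}
\int u_2\,\jt^{-m}\d\theta<\infty .
\end{equation}

{\bf Step 3.} The set $\Omega$ is connected and has full measure. In the second case, this is because $k\ge3$ and $N$ lies in the finitely many manifolds $F_D^{-1}(y)$ of co-dimension $k$. By \eqref{eq survival}, $u_2\not\equiv1$, so $u_2<1$ by the strong maximum principle.

Property (T$_0$) holds by Lemma \ref{lemma generic} and Corollary \ref{corollary thin}, and $\mu(B_R)\le CR^b$ for $R\ge1$ by Step 1. If $\sup u_2=1$, then Lemma \ref{lemma blowdown} gives $u_2(R_j\,\cdot)\to1$ on a ball in $S$, which contradicts \eqref{eq survival}. By \eqref{eq zero one}, $u_2\equiv0$.
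\end{proof}

\begin{proof}[Proof of the claim in Example \ref{example source}]
Appendix \ref{appendix process} and \eqref{eq lyapunov} apply to this $f$ as well. Here $m=4$ and $\theta\cdot\nabla f\le6f$. For $0<b<2-6\gamma$, we obtain $\Lg V\le-g$ with $g>0$ on $\Omega$. Since $\mu$ is finite, the argument of Step 2 gives $\int g\,u_2\d\mu\le C_0\int V\d\mu<\infty$ for every $C_0>0$. Hence $u_2\equiv0$.
\end{proof}

\section{Proofs concerning neural networks}\label{appendix networks}

\begin{proof}[Proof of Theorem \ref{theorem relu}]
For a fixed activation pattern, every pre-activation is a homogeneous polynomial in $\theta$. The standing assumptions hold if $P$ is the product of all non-zero polynomials which arise in this way.

By the half-space condition, the open set on which all entries of $W_1X$ are negative is non-empty. If $a=0$, then $F$ vanishes there. So $c=0$ and Theorem \ref{theorem existence} applies.

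Let $a>0$. Consider the non-empty open set on which all entries of $W_1X,W_2,\dots,W_{L-1}$ are positive. There $F=W_L(W_{L-1}\cdots W_1X)$, and the matrix in brackets has rank at most $\rho$. So $F=0$ imposes at most $\rho$ linear conditions on $W_L$, and $c\le\rho$.

Conversely, let $2\beta<\rho$, and number the data so that $x_1,\dots,x_\rho$ are linearly independent. For every $\theta$, there are diagonal matrices $\Lambda^i_\ell$ with diagonal entries in $\{a,1\}$ such that
\[
F_i=v_i^TW_1x_i,\qquad v_i^T=W_L\Lambda^i_{L-1}W_{L-1}\cdots W_2\Lambda^i_1 .
\]
There are finitely many choices of these matrices. It therefore suffices to show that $\E|F|^{-2\beta}<\infty$ for each fixed choice, when all weights are independent standard Gaussians.

Given $W_2,\dots,W_L$, the vector $(F_1,\dots,F_\rho)$ is a centred Gaussian with covariance $(v_i\cdot v_j)(x_i\cdot x_j)$. By the Schur product theorem, this matrix is bounded below by $C^{-1}\operatorname{diag}(|v_i|^2)$. Since $2\beta<\rho$, we get $\E|F|^{-2\beta}\le C\sum_i\E|v_i|^{-2\beta}$. Conditioning on one layer at a time, we see that $|v_i|$ is at least $a^{L-1}$ times a product of independent $\chi$-variables with $d_{L-1},\dots,d_1$ degrees of freedom. So the expectation is finite.

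Hence $\rho\le2\lambda\le c\le\rho$. If $n\ge\rho+2$, then $\frac\rho2-\frac1L<\frac k2-1$. The claim now follows from Theorems \ref{theorem existence} and \ref{theorem blowup}.
\end{proof}

For linear networks, we write $A_0=X$ and $A_\ell=W_\ell\cdots W_1X$, and we denote the $n$-th singular value of a matrix by $s_n$. Under the hypothesis of Theorem \ref{theorem linear}, the matrices $A_0,\dots,A_{L-1}$ have rank $n$ almost everywhere. To prove convergence, we need (T$_0$) also for $\gamma\ge\lambda$, where Corollary \ref{corollary thin} does not provide it.

\begin{lemma}\label{lemma linear thin}
In the setting of Theorem \ref{theorem linear}, let $\eps=0$ and $\gamma\ne\frac k2-1$. Then {\rm(T$_0$)} holds.
\end{lemma}

\begin{proof}
{\bf Step 1: Hidden layers.} For $1\le\ell<L$, let $E_\ell=\{s_n(A_\ell)<\tau\jt\,s_n(A_{\ell-1})\}$. We claim that
\begin{equation}\label{eq hidden}
\int_{E_\ell}v^2\jt^{-2}w\le\frac\kappa L\|v\|_0^2
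\end{equation}
if $\tau$ is small. Freeze all layers except $W_\ell$. The kernel of $W_L\cdots W_{\ell+1}$ has dimension at least $d_\ell-d_L\ge n$. Let $U$ have $n$ orthonormal columns in this kernel, and let the columns of $V$ be an orthonormal basis of the range of $A_{\ell-1}$. Decompose $W_\ell=W'+UZV^T$ orthogonally, with $Z=U^TW_\ell V\in\R^{n\times n}$, and freeze $W'$ as well.

Then $w$ does not depend on $Z$, and $\jt^2=q^2+|Z|^2$ for a constant $q\ge1$. Since $U^TA_\ell=ZV^TA_{\ell-1}$, we have $s_n(A_\ell)\ge s_n(Z)\,s_n(A_{\ell-1})$. By Fubini's theorem, \eqref{eq hidden} follows from
\[
\int_{\{s_n(Z)^2<\tau^2(q^2+|Z|^2)\}}\frac{v^2}{q^2+|Z|^2}\d Z\le\frac\kappa L\int_{\R^{n\times n}}\Big(|\nabla_Zv|^2+\frac{v^2}{q^2+|Z|^2}\Big)\d Z .
\]
By scaling, we may take $q=1$. Split $\R^{n\times n}$ into the unit ball and dyadic annuli, and rescale each piece to unit size. The domain of integration on the left becomes a subset of $\{|Z|\le2,\ s_n(Z)<3\tau\}$, whose measure tends to zero with $\tau$. The inequality now follows on each piece from H\"older's inequality and the embedding of $H^1$ into $L^p$ for some $p>2$.

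{\bf Step 2: The last layer.} Freeze $W_1,\dots,W_{L-1}$, and let the columns of $V$ be an orthonormal basis of the range of $A_{L-1}$. In the variable $z=W_LV-y(V^TA_{L-1})^{-1}\in\R^k$, the loss is the positive definite quadratic form $f=|zV^TA_{L-1}|^2$. Hardy's inequality along rays in $z$ gives
\[
\int v^2|z|^{-2}w\le\frac4{(k-2-2\gamma)^2}\int|\nabla v|^2w .
\]
Outside $G_\delta\cup E_1\cup\dots\cup E_{L-1}$, we have
\[
|z|^2\le\frac f{s_n(A_{L-1})^2}\le\frac{\delta}{\tau^{2L-2}s_n(X)^2}\,\jt^2 .
\]
So for small $\delta$, the integral of $v^2\jt^{-2}w$ over this set is at most $\frac\kappa L\|v\|_0^2$ as well.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theorem linear}]
{\bf Step 1: The exponents.} Any point with $W_L=0$ and $\operatorname{rank}A_{L-1}=n$ is a regular zero, so $c\le k$. Let the weights be independent standard Gaussians. Given $A_{L-1}$, with singular values $s_1,\dots,s_n$, we have
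\[
|F|^2=\sum_{i=1}^ns_i^2\,\Xi_i\ge n\Big(\det(A_{L-1}^TA_{L-1})\prod_{i=1}^n\Xi_i\Big)^{1/n},
\]
where the $\Xi_i$ are independent $\chi^2$-variables with $d_L$ degrees of freedom. By the Bartlett decomposition, the determinant is $\det(X^TX)$ times a product of independent $\chi^2$-variables. Each of these has at least $\min_{1\le\ell<L}d_\ell-n+1>d_L$ degrees of freedom. Thus $\E|F|^{-2\beta}<\infty$ if $2\beta/n<d_L$, and $k\le2\lambda\le c\le k$.

All statements about $\zeta$ now follow from Corollary \ref{corollary sharp}. It remains to prove convergence for $\eps=0$, generic $y$ and $\gamma>\frac k2-1$.

{\bf Step 2: Local convergence.} As usual in stochastic stability theory \cite{Kh}, we use a small power of the distance. The set $N$ is a non-empty smooth manifold of co-dimension $k$, along which $DF$ has rank $k$. Near $\theta^*\in N$, the function $r=\dist(\cdot,N)$ satisfies
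\[
f\asymp r^2,\qquad r\Delta r=k-1+O(r),\qquad r\,\nabla r\cdot\nabla f=2f+O(r^3).
\]
It follows that
\[
\Lg r^p=p\,f\,r^{p-2}\big(p+k-2-2\gamma+O(r)\big),\qquad\Lg|\theta-\theta^*|^2=O(r).
\]
Fix $0<p<\min\{1,2\gamma+2-k\}$. Then $\Psi=r^p+|\theta-\theta^*|^2$ satisfies $\Lg\Psi\le-C^{-1}r^p$ in $\Omega\cap B_{r_0}(\theta^*)$ for some $r_0>0$. If $\tau$ is the exit time from this ball, It\^o's formula gives
\[
r_0^2\,\P_\theta(\tau<\infty)+C^{-1}\,\E_\theta\int_0^\tau r(\theta_t)^p\d t\le\Psi(\theta).
\]
Both coefficients of \eqref{eq sde} are $O(r)$. So on $\{\tau=\infty\}$, the drift is almost surely integrable and the martingale part has finite quadratic variation. On this event, $\theta_t$ converges, and the limit lies in $N$ because $r(\theta_t)^p$ is integrable. Hence $u_3\le\Psi/r_0^2$ near $\theta^*$, and $u_3$ tends to zero at every point of $N$.

{\bf Step 3: Global convergence.} Every component of $\Omega$ has a boundary point in $N$, so $u_3<1$ by the strong maximum principle. Properties (H$_0$) and (T$_0$) hold by Lemmas \ref{lemma generic} and \ref{lemma linear thin}. The second case of Lemma \ref{lemma liouville}, with $\iota=0$, gives $\sup u_3<1$. By \eqref{eq zero one}, $u_3\equiv0$.
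\end{proof}

\end{document}
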